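# On the universality of inference degrees for language identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracles can be ordered by the collections of r.e. languages that they allow a machine to identify from positive data. Jain and Sharma proved that the resulting inference degrees have no maximal element, by an argument which shows that each degree has only countably many predecessors. We show that this is essentially the only restriction on suborders. Consider explanatory identification, vacillatory identification, or behaviorally correct identification with a fixed finite bound on anomalies. For each of these criteria, a partial order embeds into the inference degrees if and only if it has size at most the continuum and each of its elements has countably many predecessors. The proof is in ZFC; the corresponding statement for the Turing degrees is Sacks's embedding conjecture. For the same criteria, every locally countable Borel quasi-order has a Borel embedding. The Borel statement fails for behaviorally correct identification with an unbounded finite number of anomalies, and for explanatory identification of functions.

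Keywords: inductive inference, oracles, degree structures, Borel reducibility

## 1 Introduction

In Gold's model [7], a learner is shown the members of a language one at a time and answers each with a grammar. It succeeds if its answers eventually settle on a correct grammar. An algorithmic learner may do better if it can consult an oracle. One oracle is at least as strong as another if it allows the identification of every collection that the other does. Oracles of equal strength form an *inference degree*.

For identification of functions, the high oracles form a greatest degree [1], and the least degree is also understood [6]. Kummer and Stephan [11] showed that on r.e. oracles the ordering is Turing reducibility, except that the high sets collapse to one degree. Languages behave differently: Jain and Sharma [9] proved that there is no maximal degree. Their proof shows that the ordering is *locally countable*, that is, each element has countably many predecessors.

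We ask which patterns of relative learning power can occur, and whether Turing degrees suffice to describe them. For the Turing degrees, the first question is due to Sacks [16]. He embedded all locally countable partial orders of size $\aleph_1$ and conjectured the same for size continuum. A recent preprint [19] shows that this conjecture is independent of ZFC. Its Borel version fails already for an order of height three [8], and another recent preprint [20] shows that Turing equivalence is not a universal countable Borel equivalence relation. Positive results are known for other structures, including arithmetic equivalence [13] and embeddability of finitely generated groups [18].

We prove the following for every criterion considered in [9] except $\mathbf{TxtBc}^*$.

1. The suborders of the inference degrees are exactly the locally countable partial orders of size at most the continuum (Theorem 1 and Corollary 1). One choice of oracles works for all these criteria.
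2. Every locally countable Borel quasi-order is Borel reducible to the ordering of oracles (Theorem 2). For the explanatory, vacillatory and anomaly-free behaviorally correct criteria, equal learning power is a universal countable Borel equivalence relation (Corollary 2).
3. The ordering cannot be described by comparing countably many Turing degrees, each obtained from the oracle in a Borel way (Theorem 3).

The Borel embedding theorem is false for $\mathbf{TxtBc}^*$ and for explanatory function identification (Theorems 4 and 5). We leave open whether the first statement holds for $\mathbf{TxtBc}^*$.

The proof separates two uses of an oracle. The information needed to imitate a weaker learner can be stored in the jump, so that it is available only in the limit. The information that keeps incomparable oracles apart concerns nonmembership in an r.e. set, and we arrange that nothing stored in the jump can replace it. The stronger oracle is never required to compute the weaker one.

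Sections 2 and 3 give notation and background. The results are proved in Section 4.

## 2 Notation

For recursion theory we refer to [17]. $N$ is the set of natural numbers, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N\times N$ onto $N$. Finite objects are identified with their codes. $W_i$ is the r.e. set with grammar $i$, and $W_{i,s}$ is its finite part enumerated within $s$ steps. $W_i^A$ is the relativization to $A$. $A'$ is the jump of $A$, and $K=\emptyset'$. For $a\in N$, $A=^aB$ means that the symmetric difference $A\,\Delta\,B$ has at most $a$ elements. $A=^*B$ means that it is finite.

Let $R_x=\{\langle x,j\rangle\mid j\in N\}$. The $n$th *column* of $A$ is $A^{[n]}=\{j\mid\langle n,j\rangle\in A\}$, and $\bigoplus_nC_n$ is the set with columns $C_0,C_1,\dots$. We write $A\sim_kB$ if $A^{[n]}=B^{[n]}$ for all $n<k$.

Sets are also viewed as points of Cantor space $2^N$, and $Z{\restriction}n$ is the binary string formed by the first $n$ bits of $Z$. Perfect sets are nonempty.

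For $U\subseteq N\times N$, let $\mathrm{dom}(U)=\{x\mid(\exists y)[(x,y)\in U]\}$. We say that $U$ *meets* a partial function $\psi$ if it contains a pair $(x,\psi(x))$.

## 3 Preliminaries

### 3.1 Identification criteria

The letters $\sigma,\tau,\rho$ denote finite sequences over $N\cup\{\#\}$, where $\#$ is a pause. Juxtaposition is concatenation. The *content* of a sequence is the set of numbers occurring in it, and the sequence *lies in* $L$ if its content is a subset of $L$. A *text* $T$ for $L$ is an infinite sequence with content $L$. Its initial segment of length $n$ is $T[n]$. Languages are always r.e.

A learning machine $\mathbf M$ with oracle $A$ maps finite sequences to grammars. The *criteria* are $\mathbf{TxtFex}^a_b$ (vacillatory [4]) and $\mathbf{TxtBc}^a$ (behaviorally correct [5]), where $a\in N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$. The explanatory criterion $\mathbf{TxtEx}^a$ is $\mathbf{TxtFex}^a_1$. A superscript $0$ is omitted. We put the usual definitions into a common form.

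**Definition 1** A $\mathbf{TxtFex}^a_b$-*target* for $L$ is a finite set of grammars $i$ with $W_i=^aL$, having at most $b$ elements if $b\ne *$. The only $\mathbf{TxtBc}^a$-*target* for $L$ is $\{i\mid W_i=^aL\}$. Let $\mathbf I$ be a criterion.

1. $\mathbf M^A$ $\mathbf I$-*identifies* $L$ if for every text $T$ for $L$ there is an $\mathbf I$-target $H$ for $L$ such that $\mathbf M^A(T[n])\in H$ for all but finitely many $n$.
2. $\mathbf O^A\mathbf I$ is the set of collections $\mathcal L$ such that some $\mathbf M^A$ $\mathbf I$-identifies every member of $\mathcal L$.

For every criterion, $\mathbf O^A\mathbf{TxtEx}\subseteq\mathbf O^A\mathbf I\subseteq\mathbf O^A\mathbf{TxtBc}^*$. By the usual device of delaying conjectures, it suffices to consider an effective list $\mathbf M_0,\mathbf M_1,\dots$ of machines that are total with every oracle.

A sequence $\sigma$ lying in $L$ is $\mathbf I$-*locking* for $\mathbf M^A$ on $L$ if some $\mathbf I$-target for $L$ contains $\mathbf M^A(\sigma\tau)$ for all $\tau$ lying in $L$. The following is the locking sequence lemma [2, 15].

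**Lemma 1** *If $\mathbf M^A$ $\mathbf I$-identifies $L$, then every sequence lying in $L$ extends to an $\mathbf I$-locking sequence.*

Proof. There are countably many targets. A sequence with no locking extension could therefore be extended, step by step, to a text for $L$ on which $\mathbf M^A$ leaves each target infinitely often. ∎

### 3.2 Inference degrees

**Definition 2** $A\le_{\mathbf I}B$ if $\mathbf O^A\mathbf I\subseteq\mathbf O^B\mathbf I$. The $\mathbf I$-*degrees* are the classes of the associated equivalence relation $\equiv_{\mathbf I}$.

**Lemma 2** (Jain and Sharma) *For every criterion $\mathbf I$, the relation $\le_{\mathbf I}$ is locally countable.*

Proof. Theorem 3 of [9] says that if $\{i\mid D^{[i]}\text{ is finite}\}\notin\Sigma_3^B$, then $\mathbf O^D\mathbf{TxtEx}\not\subseteq\mathbf O^B\mathbf{TxtBc}^*$. Take $D^{[i]}=\emptyset$ for $i\in A$ and $D^{[i]}=N$ otherwise. Then $D\equiv_TA$, so $A\le_{\mathbf I}B$ implies $A\in\Sigma_3^B$. ∎

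### 3.3 Borel quasi-orders

A *quasi-order* is a reflexive and transitive relation. It is *Borel* if it is a Borel relation on a standard Borel space. A *Borel reduction* of $(Q,\preceq)$ to $\le_{\mathbf I}$ is a Borel map $q\mapsto A_q$ with $p\preceq q\iff A_p\le_{\mathbf I}A_q$. Reductions to other relations are defined likewise. A Borel equivalence relation with countable classes is *universal* if every such relation is Borel reducible to it.

We use four known facts.

**(A)** (Mycielski [10, 19.1]) Given countably many meager sets, each contained in some finite power of $2^N$, there is a perfect set $P\subseteq2^N$ such that no tuple of distinct elements of $P$ belongs to any of them.

**(B)** (Lusin–Novikov [10, 18.10]) For a locally countable Borel quasi-order there are Borel maps $g_n$ such that $\{p\mid p\preceq q\}=\{g_n(q)\mid n\in N\}$ for all $q$.

**(C)** [10, 29.1] Every uncountable analytic subset of $2^N$ contains a perfect set.

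**(D)** (Lutz–Siskind [12, Section 4.1]) Let $P\subseteq2^N$ be perfect, and let $X$ compute each member of a countable dense subset of $P$. Then for every $Y$ there are $Z_1,\dots,Z_4\in P$ with $Y\le_TX\oplus Z_1\oplus\dots\oplus Z_4$.

## 4 Results

### 4.1 An independent family of collections

The first lemma is a variant of the Friedberg–Muchnik construction.

**Lemma 3** *There is a partial recursive function $\psi$, with domain $E$, having the following property. For every $u$, if $U\subseteq N\times N$ is r.e. in $E-R_u$ and $R_u-E\subseteq\mathrm{dom}(U)$, then $U$ meets $\psi$.*

Proof. Requirement $\langle u,e\rangle$ concerns $U=W_e^{E-R_u}$, read as a set of pairs. Smaller codes have higher priority.

At stage $s$, each requirement $\langle u,e\rangle\le s$ without a witness receives one and starts *waiting*. The witness is a member of $R_u$ larger than all numbers mentioned so far, including oracle queries. Then look for the waiting requirement $\langle u,e\rangle$ of highest priority whose witness $x$ has some pair $(x,y)$ enumerated within $s$ steps into $W_e^{E_s-R_u}$. Here $E_s$ is the current domain of $\psi$. If there is such a requirement, it acts: it defines $\psi(x)=y$, stops waiting, and cancels all witnesses of lower priority.

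By induction, each requirement has a final witness $x$ and acts at most once with it. Suppose it does act. Then its computation is preserved, because $x\in R_u$, no requirement of higher priority acts later, and new witnesses are large. So $U$ meets $\psi$. If it does not act, then $x\in R_u-E$ and $x\notin\mathrm{dom}(U)$. ∎

Fix $\psi$ and $E$. For $Z\in2^N$ let
$$R(Z)=\bigcup_nR_{Z\restriction n},\qquad E_Z=Z\oplus(E\cap R(Z)),\qquad V_Z=R(Z)-E.$$
Uniformly in $Z$ we have $V_Z\le_TE_Z\le_TZ\oplus K$. In particular, $Z\mapsto E_Z$ is continuous.

**Lemma 4** *There is a perfect set $P$ with the following property. If $Z,Z_1,\dots,Z_n\in P$ are distinct, $U$ is r.e. in $E_{Z_1}\oplus\dots\oplus E_{Z_n}$, and $V_Z\subseteq\mathrm{dom}(U)$, then $U$ meets $\psi$.*

Proof. For $n\ge1$, let $F_{e,n}$ be the set of tuples $(Z_1,\dots,Z_n)$ for which $W_e^{E_{Z_1}\oplus\dots\oplus E_{Z_n}}$ does not meet $\psi$. This set is closed, so its boundary is nowhere dense. Obtain $P$ by applying (A) to these boundaries.

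Suppose $U$, with index $e$, is a counterexample. We may assume $n\ge1$. Then $(Z_1,\dots,Z_n)$ is in the interior of $F_{e,n}$. Choose $\ell$ so large that

- every tuple $(D_1,\dots,D_n)$ with $D_i{\restriction}\ell=Z_i{\restriction}\ell$ for all $i$ belongs to $F_{e,n}$, and
- $u=Z{\restriction}\ell$ differs from each $Z_i{\restriction}\ell$.

Let $\hat U$ be the union of the sets $W_e^{E_{D_1}\oplus\dots\oplus E_{D_n}}$ over all such tuples of *finite* sets. Then $\hat U$ does not meet $\psi$, and $U\subseteq\hat U$ by continuity. Each $R(D_i)$ is disjoint from $R_u$, so $\hat U$ is r.e. in $E-R_u$. Since $R_u-E\subseteq V_Z\subseteq\mathrm{dom}(\hat U)$, this contradicts Lemma 3. ∎

Fix $P$. Define the r.e. language
$$L_*=\{\langle x,j\rangle\mid x\in E\ \wedge\ j<\psi(x)\},$$
and for $Z\in P$ let
$$\mathcal L_Z=\{L_*\}\cup\{D\cup R_x\mid x\in V_Z,\ D\subseteq L_*,\ D\text{ finite}\}.$$

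For $x\in V_Z$, the set $R_x$ is disjoint from $L_*$. Hence $\mathcal L_Z\in\mathbf O^{E_Z}\mathbf{TxtEx}$. Indeed, the learner conjectures $L_*$ until it sees a member of some $R_x$ with $x\in V_Z$. From then on it conjectures a canonical grammar for $D\cup R_x$, where $D$ consists of the data seen outside $R_x$.

### 4.2 Construction of the oracles

Given sets $C$ and $X$, define $G$ by
$$G^{[2n]}=C^{[n]},\qquad G^{[2n+1]}=\begin{cases}N,&\text{if }n\in X;\\ \emptyset,&\text{otherwise.}\end{cases}$$
Our oracle differs finitely from $G$ in each column. Building an upper bound in this way goes back to Kleene, Post and Spector (see [17]), and Higuchi and Lutz [8] use it to embed orders of height two. The added feature here is a list of finite sequences, built together with the oracle, from which locking sequences for all learners can be assembled.

**Lemma 5** *To all sets $C,X$ one can assign a set $A=A(C,X)$ and finite sequences $\tau_0,\tau_1,\dots$ with the following properties.*

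1. *$A^{[n]}=^*G^{[n]}$ for all $n$.*
2. *From $n$, the oracle $X\oplus(C\oplus\emptyset''')'$ computes $\tau_n$ and a canonical index of $A^{[n]}\,\Delta\,G^{[n]}$. The algorithm does not depend on $C$ or $X$.*
3. *Let $\rho_k(L)$ be the concatenation, in order, of those $\tau_n$ with $n<k$ that lie in $L$. If $\mathbf M_j^A$ $\mathbf I$-identifies $L$, then there are $k$ and an $\mathbf I$-target $H$ for $L$ such that*
$$\mathbf M_j^B(\rho_k(L)\,\tau)\in H\quad\text{for all }B\sim_kA\text{ and all }\tau\text{ lying in }L.$$

Proof. The relation $W_i=^aW_e$ is $\Sigma_3$. So there is a list $H_0,H_1,\dots$ of sets, uniformly recursive in $\emptyset'''$, that includes every target for every language and criterion. Effectively assign a triple $(j,e,h)$ to each stage, using each triple infinitely often.

At the start of stage $k$ we have $\tau_0,\dots,\tau_{k-1}$ and a partial characteristic function $\alpha_k$. Its domain is $R_0\cup\dots\cup R_{k-1}$ together with a finite set. Initially $\alpha_0$ is empty.

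*Stage $k$, with triple $(j,e,h)$.* Ask whether there are an extension $\beta$ of $\alpha_k$ by finitely many values, and a sequence $\tau$ lying in $W_e$, such that
$$\mathbf M_j^\beta(\rho_k(W_e)\,\tau)\notin H_h,$$
by a computation whose queries are all in the domain of $\beta$. If so, take the first pair found. If not, let $\beta=\alpha_k$ and let $\tau$ be empty.

Let $\tau_k$ be $\tau$ followed by $\#$ and a listing of $W_{e,k}$. Obtain $\alpha_{k+1}$ from $\beta$ by copying $G$ at the undefined places of $R_k$. This ends the stage.

Let $A$ have characteristic function $\bigcup_k\alpha_k$. Property 1 is immediate.

For property 2, note that $\alpha_k$ is computed from $C$ and a finite description. The description consists of $X{\restriction}k$, the differences from $G$ in the first $k$ columns, and the remaining finite part. Given this description and $\tau_0,\dots,\tau_{k-1}$, the question at stage $k$ is uniformly $\Sigma_1$ in $C\oplus\emptyset'''$. Hence $X\oplus(C\oplus\emptyset''')'$ can carry out the construction.

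For property 3, let $L=W_e$. The stages whose triples involve $e$ ensure that $T=\bigcup_k\rho_k(L)$ is a text for $L$. Choose an $\mathbf I$-target $H=H_h$ for $L$ that contains $\mathbf M_j^A(T[n])$ for all large $n$.

A positive answer at a stage $k$ with triple $(j,e,h)$ gives an initial segment of $T$, extending $\rho_k(L)$, on which $\mathbf M_j^A$ answers outside $H$. So the answer is negative at some such stage $k_0$. Since $\mathbf M_j$ is total, $\mathbf M_j^B(\rho_{k_0}(L)\tau)\in H$ for all $B$ extending $\alpha_{k_0}$ and all $\tau$ lying in $L$. Any $k\ge k_0$ for which the domain of $\alpha_{k_0}$ is contained in $R_0\cup\dots\cup R_{k-1}$ now works. ∎

Call $(C,X)$ *adequate* if $(C\oplus\emptyset''')'\le_TX$. The next proof runs a learner on approximations to its oracle, as in the proof that generic sets below $K$ do not help in learning [6].

**Lemma 6** *Let $(C,X)$ and $(\tilde C,\tilde X)$ be adequate, with $X\le_T\tilde X$. Suppose some function $f\le_T\tilde X$ satisfies $C^{[n]}=\tilde C^{[f(n)]}$ for all $n$. Then $A(C,X)\le_{\mathbf I}A(\tilde C,\tilde X)$ for every criterion $\mathbf I$.*

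Proof. Write $A=A(C,X)$ and $B=A(\tilde C,\tilde X)$, and let $\tau_0,\tau_1,\dots$ be the sequences built with $A$. The odd columns of $B$ give $\tilde X$ in the limit, so $\tilde X\le_TB'$.

Let $B_0,B_1,\dots$ be the natural uniformly $B$-recursive list of all finite variants of $\emptyset$, of $N$, and of the columns of $B$. Every column of $A$ is on this list. Using $X$, $f$, and Lemma 5(2) for both pairs, $B'$ computes a function $g$ with $A^{[n]}=B_{g(n)}$. It also computes $n\mapsto\tau_n$. By the limit lemma, these functions have total $B$-recursive approximations $g_s(n)$ and $\tau_{n,s}$.

We imitate $\mathbf M_j^A$ with oracle $B$ as follows. On input $\sigma$ of length $s$, let $A_s=\bigoplus_nB_{g_s(n)}$. Let $\rho$ be the concatenation, in order, of those $\tau_{n,s}$ with $n<s$ that lie in the content of $\sigma$. Output $\mathbf M_j^{A_s}(\rho)$.

Suppose $\mathbf M_j^A$ $\mathbf I$-identifies $L$, and take $k$ and $H$ from Lemma 5(3). Let $T$ be any text for $L$. For large $s$, both approximations are correct for all $n<k$. Moreover, for these $n$, the sequence $\tau_n$ lies in the content of $T[s]$ exactly if it lies in $L$. On input $T[s]$ we therefore have $A_s\sim_kA$, and $\rho=\rho_k(L)\tau$ for some $\tau$ lying in $L$. So the output is in $H$. ∎

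The next lemma places no restriction on $X$. Thus the information stored for Lemma 6 cannot destroy a separation.

**Lemma 7** *Let $Z_0,Z_1,\dots\in P$, with repetitions allowed. Let $C=\bigoplus_nE_{Z_n}$, let $X$ be arbitrary, and let $A=A(C,X)$. Let $Z\in P$.*

1. *If $Z$ is one of the $Z_n$, then $\mathcal L_Z\in\mathbf O^A\mathbf{TxtEx}$.*
2. *Otherwise $\mathcal L_Z\notin\mathbf O^A\mathbf I$ for every criterion $\mathbf I\ne\mathbf{TxtBc}^*$.*

Proof. Part 1 holds because $E_Z\le_TA$.

For part 2, suppose $\mathbf M_j^A$ $\mathbf I$-identifies every member of $\mathcal L_Z$. Take $k$ and $H$ from Lemma 5(3) for the language $L_*$, and let $\rho=\rho_k(L_*)$. Let $\sigma_{x,y}$ be the sequence $\langle x,0\rangle,\dots,\langle x,y-1\rangle$. Say that a grammar $i$ *departs at* $(x,y)$ if

- $\mathbf I=\mathbf{TxtFex}^a_b$ and $i\notin H$; or
- $\mathbf I=\mathbf{TxtBc}^a$ with $a\in N$, and $W_i$ contains at least $a+1$ numbers $\langle x,m\rangle$ with $m\ge y$.

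This relation is r.e., since in the first case $H$ is finite. Let
$$U=\{(x,y)\mid(\exists B\sim_kA)\,[\,\mathbf M_j^B(\rho\,\sigma_{x,y})\text{ departs at }(x,y)\,]\}.$$
Computations use finitely much of $B$, so $U$ is r.e. in the first $k$ columns of $A$. Hence it is r.e. in finitely many of the $E_{Z_n}$. The following two claims contradict Lemma 4.

**Claim 1** $V_Z\subseteq\mathrm{dom}(U)$.

Let $x\in V_Z$. The sequences $\rho\sigma_{x,y}$ are initial segments of a text for $\mathrm{content}(\rho)\cup R_x$, which is in $\mathcal L_Z$. For large $y$, the grammar $\mathbf M_j^A(\rho\sigma_{x,y})$ therefore enumerates all but finitely many members of $R_x$. Since $R_x\cap L_*=\emptyset$, this grammar departs at $(x,y)$ in either case. □

**Claim 2** $U$ *does not meet* $\psi$.

Let $\psi(x)=y$. Then $\sigma_{x,y}$ lies in $L_*$, so $\mathbf M_j^B(\rho\sigma_{x,y})\in H$ for every $B\sim_kA$. No member of $H$ departs at $(x,y)$. In the first case this is immediate. In the second it holds because $L_*$ contains no $\langle x,m\rangle$ with $m\ge y$. □ ∎

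### 4.3 The embedding theorems

**Lemma 8** *Let $(Q,\preceq)$ be a quasi-order, and let $q\mapsto Z_q$ be an injection of $Q$ into $P$. Suppose sets $S_q$ and $Y_q$ are given such that*

1. *the columns of $S_q$ are exactly the sets $Z_p$ with $p\preceq q$, possibly repeated;*
2. *$S_q\le_TY_q$;*
3. *$p\preceq q$ implies $Y_p\le_TY_q$.*

*Put*
$$C_q=\bigoplus_nE_{S_q^{[n]}},\qquad X_q=(Y_q\oplus\emptyset''')',\qquad A_q=A(C_q,X_q).$$
*If $p\preceq q$, then $A_p\le_{\mathbf I}A_q$ for every criterion $\mathbf I$. If $p\not\preceq q$, then $\mathcal L_{Z_p}\in\mathbf O^{A_p}\mathbf{TxtEx}-\mathbf O^{A_q}\mathbf I$ for every criterion $\mathbf I\ne\mathbf{TxtBc}^*$.*

Proof. We have $C_q\le_TS_q\oplus K$, so each pair $(C_q,X_q)$ is adequate.

Let $p\preceq q$. Then $X_p\le_TX_q$, and every column of $S_p$ is a column of $S_q$. The relation $S_p^{[n]}=S_q^{[m]}$ is $\Pi_1$ in $Y_q$. So $X_q$ computes, for each $n$, the least $m=f(n)$ satisfying it. Lemma 6 now gives the first assertion. The second follows from Lemma 7. ∎

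The sets $Y_q$ only have to preserve the order. They need not reflect it, and so they are easy to find.

**Theorem 1** *Let $(Q,\preceq)$ be a locally countable quasi-order of cardinality at most $2^{\aleph_0}$. There are oracles $A_q$, for $q\in Q$, such that:*

1. *if $p\preceq q$, then $\mathbf O^{A_p}\mathbf I\subseteq\mathbf O^{A_q}\mathbf I$ for every criterion $\mathbf I$;*
2. *if $p\not\preceq q$, then $\mathbf O^{A_p}\mathbf{TxtEx}\not\subseteq\mathbf O^{A_q}\mathbf I$ for every criterion $\mathbf I\ne\mathbf{TxtBc}^*$.*

Proof. Choose an injection $q\mapsto Z_q$ into $P$. By local countability, we can choose sets $S_q$ satisfying condition 1 of Lemma 8.

Well-order $Q$ as $(q_\gamma)$, and let $r(p)$ be the least ordinal $\gamma$ with $p\preceq q_\gamma$. By transfinite recursion choose a set $\hat Y_\gamma$ that computes

- $S_p$, for every $p\preceq q_\gamma$, and
- $\hat Y_{r(p)}$, for every $p\preceq q_\gamma$ with $r(p)<\gamma$.

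This is possible because only countably many sets are involved. Put $Y_p=\hat Y_{r(p)}$. Then $S_p\le_TY_p$.

If $p\preceq q$ and $\gamma=r(q)$, then $p\preceq q_\gamma$. Either $r(p)=\gamma$ and $Y_p=Y_q$, or $r(p)<\gamma$ and $Y_p\le_TY_q$ by construction. So Lemma 8 applies. ∎

With Lemma 2, this determines the suborders of the inference degrees.

**Corollary 1** *Let $\mathbf I\ne\mathbf{TxtBc}^*$ be a criterion. A partial order embeds into the $\mathbf I$-degrees if and only if it is locally countable and has cardinality at most $2^{\aleph_0}$.*

For Borel orders the well-ordering can be avoided. We code a point by its iterated predecessors, following Williams [18, Theorem 2.4].

**Theorem 2** *If $(Q,\preceq)$ is a locally countable Borel quasi-order, then the map $q\mapsto A_q$ in Theorem 1 can be chosen Borel. It is then a Borel reduction to $\le_{\mathbf I}$ for every criterion $\mathbf I\ne\mathbf{TxtBc}^*$.*

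Proof. Choose the injection $q\mapsto Z_q$ to be Borel, and take maps $g_n$ from (B). For a finite sequence $w=(n_1,\dots,n_r)$ of numbers, let $g_w=g_{n_r}\circ\dots\circ g_{n_1}$, the empty composition being the identity. Put
$$S_q=Y_q=\bigoplus_wZ_{g_w(q)}.$$
Conditions 1 and 2 of Lemma 8 hold. If $p=g_n(q)$, then column $w$ of $Y_p$ is column $(n)w$ of $Y_q$, which gives condition 3.

The map $q\mapsto S_q$ is Borel. By Lemma 5(2), $A_q$ is uniformly arithmetical in $S_q$. Hence $q\mapsto A_q$ is Borel. ∎

A matching upper bound follows from normal form arguments of the kind used in [4] and [3].

**Lemma 9** *If $\mathbf I$ is $\mathbf{TxtFex}^a_b$ or $\mathbf{TxtBc}$, then $\le_{\mathbf I}$ is Borel.*

Proof. Let $\Lambda_j(A)$ consist of the languages $L$ such that every sequence lying in $L$ extends to an $\mathbf I$-locking sequence for $\mathbf M_j^A$ on $L$. The relation $W_e\in\Lambda_j(A)$ is arithmetical. By Lemma 1, $\Lambda_j(A)$ contains every language that $\mathbf M_j^A$ identifies. We show that $\Lambda_j(A)\in\mathbf O^A\mathbf I$. It then follows that
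$$A\le_{\mathbf I}B\iff(\forall j)(\exists m)[\Lambda_j(A)\subseteq\Lambda_m(B)],$$
which is an arithmetical condition.

Let $T$ be a text for $L\in\Lambda_j(A)$. Let $\Gamma_s$ be the finite set of sequences of length at most $s$ that lie in the content of $T[s]$.

*The vacillatory case.* Order the pairs $(\sigma,F)$, with $F$ a finite set, by their codes. Call such a pair *true* if $\sigma$ lies in $L$ and $\mathbf M_j^A(\sigma\tau)\in F$ for all $\tau$ lying in $L$. Call it *plausible at $s$* if its code is below $s$, $\sigma\in\Gamma_s$, and $\mathbf M_j^A(\sigma\tau)\in F$ for all $\tau\in\Gamma_s$. For any fixed pair the two notions agree when $s$ is large. Say that $(\sigma_1,F_1)$ *refines* $(\sigma,F)$ if $\sigma_1$ extends $\sigma$ and $F_1$ is a proper subset of $F$.

On input $T[s]$, take the first plausible pair, then its first plausible refinement, and so on as long as possible. Output $\mathbf M_j^A(\sigma)$ for the last pair $(\sigma,F)$, or $0$ if there is none.

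The same procedure applied to true pairs ends in a pair $(\sigma_*,F_*)$ with no true refinement. Extend $\sigma_*$ to a locking sequence $\sigma_1$ with target $H$. The pair $(\sigma_1,F_*\cap H)$ is true, so $F_*\subseteq H$. For large $s$ the learner's chain begins with the true chain, so its output is in $F_*\subseteq H$.

*The behaviorally correct case.* Order sequences by their codes. On input $T[s]$, output a grammar for the set of all $x$ for which some $\sigma\in\Gamma_s$ satisfies both of the following:

(i) $x\in W_{\mathbf M_j^A(\sigma\tau)}$ for all $\tau\in\Gamma_s$;

(ii) for each $\sigma_1\le\sigma$ in $\Gamma_s$ there is $\tau\in\Gamma_s$ with $x\in W_{\mathbf M_j^A(\sigma_1\tau)}$.

Let $\sigma_0$ be the first locking sequence. For large $s$, each $\sigma_1\le\sigma_0$ lying in $L$ belongs to $\Gamma_s$, and $\sigma_1\tau$ is locking for some $\tau\in\Gamma_s$. Then every $x\in L$ is enumerated through $\sigma_0$. For $x\notin L$, condition (i) fails when $\sigma\le\sigma_0$, and condition (ii) fails when $\sigma>\sigma_0$. So the output is a grammar for $L$. ∎

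**Corollary 2** *If $\mathbf I$ is $\mathbf{TxtEx}^a$, $\mathbf{TxtFex}^a_b$ or $\mathbf{TxtBc}$, then $\equiv_{\mathbf I}$ is a universal countable Borel equivalence relation.*

This follows from Lemmas 2 and 9, together with Theorem 2 applied to equivalence relations.

### 4.4 Comparison with Turing reducibility

One might hope to describe the learning power of $A$ by the Turing degrees of sets such as $A$, $A'$ and $(A\oplus K)'$. We now rule out all descriptions of this form for the criteria of Corollary 1.

Let $Q_0=2^N$, $Q_1=Q_0^N$ and $Q_2=Q_1^N$. Order their disjoint union $Q^\dagger$ by the reflexive and transitive closure of "$p$ is a term of the sequence $q$". This is a locally countable Borel partial order with no greatest element. The next lemma is a form of the height-three obstruction of Higuchi and Lutz [8].

**Lemma 10** *Let $G:Q^\dagger\to2^N$ be Borel, and suppose that $p\preceq q$ implies $G(p)\le_TG(q)$. Suppose also that $G(Q_0)$ is uncountable. Then for every $Z\in Q_0$ and every set $Y$ there are finitely many elements of $Q_1$, none above $Z$, whose values under $G$ jointly compute $Y$. In particular, $Y\le_TG(t)$ for some $t\in Q_2$ with $Z\not\preceq t$.*

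Proof. By (C), $G(Q_0-\{Z\})$ contains a perfect set. Choose $s\in Q_1$ whose terms differ from $Z$ and are mapped onto a dense subset of this perfect set. Then $G(s)$ computes each member of the dense subset. By (D), there are $Z_1,\dots,Z_4\in Q_0-\{Z\}$ with
$$Y\le_TG(s)\oplus G(Z_1)\oplus\dots\oplus G(Z_4).$$
Take $s$ and the four constant sequences with values $Z_1,\dots,Z_4$. Let $t$ list these five elements. ∎

**Theorem 3** *Let $\mathbf I\ne\mathbf{TxtBc}^*$ be a criterion. There are no Borel maps $F_0,F_1,\dots:2^N\to2^N$ such that, for all $A$ and $B$,*
$$A\le_{\mathbf I}B\iff(\forall n)[F_n(A)\le_TF_n(B)].$$

Proof. Suppose such maps exist. Apply Theorem 2 to $Q^\dagger$, and put $G_n(q)=F_n(A_q)$. For each $n$ with $G_n(Q_0)$ countable, select one point of $Q_0$ for each value. Let $Z\in Q_0$ differ from all the selected points.

For every $n$ there are finitely many elements of $Q_1$, none above $Z$, whose values under $G_n$ jointly compute $G_n(Z)$. If $G_n(Q_0)$ is uncountable, this is Lemma 10. Otherwise, use the constant sequence at the selected point with value $G_n(Z)$.

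Let $t\in Q_2$ list all these elements, for all $n$. Then $G_n(Z)\le_TG_n(t)$ for every $n$, so $A_Z\le_{\mathbf I}A_t$. But $Z\not\preceq t$, a contradiction. ∎

### 4.5 Two cases in which Borel universality fails

The exception in Theorem 2 is necessary.

**Theorem 4** *$Q^\dagger$ is not Borel reducible to $\le_{\mathbf{TxtBc}^*}$.*

Proof. Write $J(A)=(A\oplus K)'$.

**Claim 3** $\mathbf O^{A\oplus K}\mathbf{TxtEx}^*\subseteq\mathbf O^A\mathbf{TxtBc}^*$.

Let $\mathbf M$ be given, and let $(K_t)$ be a recursive enumeration of $K$. On input $T[s]$, define $i_t=\mathbf M^{A\oplus K_t}(T[n])$, where $n\le s$ is greatest such that this computation queries only numbers below $s$. Put $i_t=0$ if there is no such $n$. Output a grammar for $\bigcup_tW_{i_t,t}$. Such a grammar can be computed from $T[s]$ and $A{\restriction}s$.

For large $s$, the sequence $(i_t)$ converges to $\mathbf M^{A\oplus K}(T[n_s])$, where $n_s\to\infty$ as $s\to\infty$. The output enumerates a finite variant of the language of this grammar. □

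**Claim 4** *If $A\le_{\mathbf{TxtBc}^*}B$, then $J(A)\le_TJ(B)$.*

We use the collection from [9]. Given $S\in\Sigma_2^{A\oplus K}$, take the languages $R_i$ for $i\in S$, and the nonempty finite subsets of $R_i$ for $i\notin S$. By Claim 1 of [9], this collection is in $\mathbf O^{A\oplus K}\mathbf{TxtEx}$. By Claim 3 and the hypothesis, some $\mathbf M^B$ $\mathbf{TxtBc}^*$-identifies it. Then
$$i\in S\iff(\exists\sigma\text{ lying in }R_i)(\forall\tau\text{ lying in }R_i)[\,W_{\mathbf M^B(\sigma\tau)}\text{ is infinite}\,].$$
The forward direction is Lemma 1. Conversely, such a $\sigma$ makes $\mathbf M^B$ fail on every finite subset of $R_i$ that contains its content.

The predicate "$W_e$ is infinite" is $\Pi_1^K$, so $S\in\Sigma_2^{B\oplus K}$. Apply this to $J(A)$ and to its complement. □

**Claim 5** *For every $A$ there is $Y$ such that $Y\le_TJ(B)$ implies $A\le_{\mathbf{TxtBc}^*}B$.*

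Let $Y$ be the set of triples $(j,\sigma,e)$ such that $\sigma$ is $\mathbf{TxtBc}^*$-locking for $\mathbf M_j^A$ on $W_e$. If $Y\le_TJ(B)$, then $Y$ has a $(B\oplus K)$-recursive approximation $(Y_s)$. Fix $j$. With oracle $B\oplus K$, on input $T[s]$, output $e$ from the first pair $(\sigma,e)$ with code below $s$ such that
$$(j,\sigma,e)\in Y_s\quad\text{and}\quad\mathrm{content}(\sigma)\subseteq\mathrm{content}(T[s])\subseteq W_e.$$
Output $0$ if there is none.

Suppose $\mathbf M_j^A$ identifies $L$, and $T$ is a text for $L$. The chosen pair converges to the first $(\sigma,e)$ with $(j,\sigma,e)\in Y$ and $\mathrm{content}(\sigma)\subseteq L\subseteq W_e$. Such a pair exists by Lemma 1. On the text $\sigma T$, almost all conjectures of $\mathbf M_j^A$ are for finite variants of both $L$ and $W_e$. Hence $W_e=^*L$, and Claim 3 applies. □

Now suppose $q\mapsto A_q$ is a Borel reduction, and let $G(q)=J(A_q)$. By Claim 4, $G$ preserves order. The sets $A_Z$ for $Z\in Q_0$ are distinct, and $A_Z\le_TG(Z)$, so $G(Q_0)$ is uncountable. Fix $Z\in Q_0$ and take $Y$ from Claim 5 for $A_Z$. Lemma 10 gives $t$ with $Z\not\preceq t$ and $Y\le_TJ(A_t)$. Then $A_Z\le_{\mathbf{TxtBc}^*}A_t$, a contradiction. ∎

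Finally we consider functions. $\mathbf M^A$ $\mathbf{Ex}$-identifies a recursive function $f$ if its outputs on the initial segments of $f$ converge to a program for $f$. Define $\le_{\mathbf{Ex}}$ as in Definition 2. A set $A$ is *high* if $\emptyset''\le_TA'$. With a high oracle, one machine identifies all recursive functions [1].

**Theorem 5** *$Q^\dagger$ is not Borel reducible to $\le_{\mathbf{Ex}}$.*

Proof. Statements like the following claim go back to Kummer and Stephan [11]. We include a proof by the domination method of [1].

**Claim 6** *If $A\le_{\mathbf{Ex}}B$ and $B$ is not high, then $A'\le_TB'$.*

It suffices to show that every $S\le_TA'$ is $\Pi_2^B$. Let $\varphi_e$ be the function computed by program $e$. For each $i$, and each $e$ with $\varphi_e$ total and increasing, define $f_{i,e}$ as follows. It begins with the sequence $i\,1^e\,0$. Put $x_0=e+2$ and $x_{n+1}=x_n+\varphi_e(x_n)+1$. At $x_n$, treat the least untreated program $m\le n$ that halts on $x_n$ within $\varphi_e(x_n)$ steps, if there is one. Do this by choosing $f_{i,e}(x_n)\in\{0,1\}$ different from $\varphi_m(x_n)$. All remaining values are $0$. Thus every program for $f_{i,e}$ needs more than $\varphi_e(x_n)$ steps on $x_n$, for almost all $n$.

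Take all functions $i\,w\,0^\infty$ with $i\in S$ and $w$ a binary string, together with all $f_{i,e}$ with $i\notin S$. This class is identifiable with oracle $A$, using a limit approximation to $S$. So some $\mathbf M^B$ identifies it.

For $\sigma=iw$, let $h(\sigma)$ be the least $t$ such that either $\mathbf M^B(\sigma0^t)\ne\mathbf M^B(\sigma)$, or program $\mathbf M^B(\sigma)$ halts on $|\sigma|-1$ within $t$ steps. If $i\in S$, then $h(iw)$ is defined for all binary $w$.

Suppose it is also defined for all binary $w$ for some $i\notin S$. Put $d(x)=\max\{h(iw)\mid|w|\le x\}$, a nondecreasing $B$-recursive function. For each $e$ as above, the initial segments of $f_{i,e}$ of length $x_n+1$ show that $d(x_n)>\varphi_e(x_n)$ for almost all $n$. For large $x$ with $x_n\le x<x_{n+1}$, we get $x+d(x)\ge x_{n+1}$, and so
$$d(x+d(x))\ge d(x_{n+1})>\varphi_e(x).$$
Thus $B$ computes a function dominating all recursive functions, and $B$ is high by Martin's theorem [14]. This is contrary to the hypothesis.

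Hence $i\in S$ if and only if $h(iw)$ is defined for all binary $w$. This condition is $\Pi_2^B$. □

Suppose $q\mapsto A_q$ is a Borel reduction. Since $Q^\dagger$ has no greatest element, no $A_q$ is high. By Claim 6, $G(q)=A_q'$ preserves order, and $G(Q_0)$ is uncountable as before. Lemma 10 with $Y=\emptyset''$ now gives a high $A_t$, a contradiction. ∎
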